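# Mind Change Thresholds of Positive Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belanger, Gao, Jain, Li and Stephan studied the learnability of infinite one-one numbered r.e. families of sets which are closed under a positive equivalence relation. They found relations for which no such family is finitely learnable. The present work asks how many mind changes the *easiest* such family needs, and calls this ordinal the threshold of the relation. With ordinals given in Cantor normal form, the following is shown: (a) every ordinal threshold is $0$ or an infinite power of $\omega$; (b) each of these values occurs, already for relations whose classes are finite intervals; (c) an r.e. degree computes such an interval relation of threshold $\omega^\gamma$ iff it is not totally ${<}\,\omega^\gamma$-c.a. The thresholds thus characterise every level of the Downey–Greenberg hierarchy. Furthermore, (d) if the learner may choose its own Kleene notation, then the possible ordinal thresholds are exactly $0$, $\omega$ and $\omega^2$.

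## 1 Introduction

Suppose that a learner is shown the elements of an unknown set one after another and may revise its conjecture about the set as the data arrive. In Gold's model [9] it succeeds if it eventually settles on a correct conjecture. The number of revisions measures how hard the task is. Freivalds and Smith [7] extended this measure into the transfinite by letting the learner count down an ordinal at every mind change. Ambainis, Jain and Sharma [2] studied this measure for languages, and Sharma, Stephan and Ventsov [13] related it to confident learning.

The present work concerns domains in which equality is only recursively enumerable. Such a domain is given by a positive equivalence relation $\eta$ with infinitely many classes. Gavryushkin, Khoussainov and Stephan [8], among others, asked which structures can exist over such a domain. Belanger, Gao, Jain, Li and Stephan [3] asked what can be learnt over it. Their objects are the *$\eta$-families*, the infinite one-one numbered r.e. families of $\eta$-closed sets.

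They discovered that a learning criterion can be void. Over ordinary equality, the singletons form an infinite family which is learnable without any mind change. Over their relation $\zeta$, some family is confidently learnable, but every family needs mind changes. Over their relation $\vartheta$, no family is even confidently learnable. This suggests the following question.

> How many mind changes are forced by the equality of the domain alone? That is, what is the least ordinal $\tau(\eta)$ such that *some* $\eta$-family is learnable with mind change bound $\tau(\eta)$?

We call $\tau(\eta)$ the *threshold* of $\eta$. It will be shown that the ordinals which occur as thresholds are exactly
$$0,\ \omega,\ \omega^2,\ \omega^3,\ \ldots,\ \omega^\omega,\ \omega^{\omega+1},\ \ldots$$
(Theorem 6 and Corollary 16). So a transfinite scale of relations lies between equality and $\vartheta$.

The position of a relation on this scale is tied to its Turing degree. Downey and Greenberg [4] classify an r.e. degree by the number of changes needed to approximate the functions it computes. The main result, Theorem 18, says that an r.e. degree computes a relation of the same form as $\zeta$ with threshold exactly $\omega^\gamma$ iff it is not totally ${<}\,\omega^\gamma$-c.a. Particular levels of this hierarchy have been characterised by embeddings into the r.e. degrees [4, 5], and Ko [11] investigates candidates for a further level. Theorem 18 gives one learning-theoretic characterisation of all levels. In particular, a degree computes such a relation of threshold $\omega^2$ iff it bounds a critical triple, and one of threshold $\omega^\omega$ iff it bounds a copy of the 1-3-1 lattice.

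On the learning side, the closest earlier question is due to Jain, Menzel and Stephan [10]. They asked, also for ordinal bounds, whether a given infinite learnable class of functions has an infinite subclass which is easier to learn. Here no class is given in advance, so a lower bound has to hold for all families over the domain. The construction below combines an iterated form of the counting argument used for $\zeta$ in [3, Section 6] with the permitting method of Downey, Greenberg and Weber [5].

## 2 Preliminaries

Recursion-theoretic notation follows Soare [14]. The halting problem is $K$, and $g{\upharpoonright}k$ is the sequence $g(0),\ldots,g(k-1)$. Finite sets are identified with their canonical indices. An r.e. set $D$ is *high* if $D'\equiv_T K'$ and *low$_2$* if $D''\equiv_T K'$; no set is both. We use Martin's theorem [12] in relativised form: a set $A\geq_T D$ computes a function dominating all $D$-recursive functions iff $A'\geq_T D''$.

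Fix a nonempty recursive well-ordering $\Lambda$ without a greatest element. Until Section 7, all ordinals are below $\omega^\Lambda$ and are coded by their Cantor normal forms with exponents in $\Lambda$. The reader may think of the usual notations for the ordinals below $\varepsilon_0$, but the proofs work for every $\Lambda$.

Comparison, addition and left subtraction of ordinals are recursive. So is the *natural sum* $\oplus$, which adds normal forms coefficient by coefficient. The natural sum is strictly increasing in each argument, and the ordinals below a power of $\omega$ are closed under it. A nonzero ordinal is a power of $\omega$ iff it is not the sum of two smaller ordinals.

**Definition 1 (Downey and Greenberg [4]).** A function $g$ is *$\beta$-computably approximable* ($\beta$-c.a.) if there are recursive functions $g_s(x)$ and $o_s(x)$ such that, for all $x$ and $s$,

1. $\lim_s g_s(x)=g(x)$;
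2. $o_{s+1}(x)\leq o_s(x)<\beta$;
3. $g_{s+1}(x)\neq g_s(x)$ implies $o_{s+1}(x)<o_s(x)$.

An r.e. set $D$, or its degree, is *totally $\beta$-c.a.* if every function $g\leq_T D$ is $\beta$-c.a. It is *totally ${<}\,\alpha$-c.a.* if every function $g\leq_T D$ is $\beta$-c.a. for some $\beta<\alpha$.

The $1$-c.a. functions are the recursive ones. Two known facts will be needed. Their short proofs are recalled so that they cover every $\Lambda$.

**Proposition 2 (Downey and Greenberg [4]).** *Let $D$ be r.e.*

1. *If $D$ is totally $\alpha$-c.a., then $D$ is low$_2$.*
2. *$D$ is totally ${<}\,\omega^{\gamma+1}$-c.a. iff $D$ is totally $\omega^\gamma$-c.a.*

**Proof.** (1) Run each of the first $x$ pairs of programs for $g_s(x)$ and $o_s(x)$ for $s=0,1,\ldots$, until it diverges or violates condition 2 or 3 with $\beta=\alpha$. Only finitely many values $g_s(x)$ appear, and $K$ can find their maximum. So $K$ computes a function dominating all $D$-recursive functions, and Martin's theorem applies.

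(2) For the nontrivial direction, let $f\leq_T D$. Then $x\mapsto f{\upharpoonright}x$ is $\omega^\gamma\cdot m$-c.a. for some $m$. Take the least $k$ such that the counter falls below $\omega^\gamma\cdot(k+1)$ for infinitely many $x$. For all $x$ beyond some constant, it never falls below $\omega^\gamma\cdot k$. To approximate $f(y)$, search for an $x$ beyond both $y$ and this constant whose counter has fallen below $\omega^\gamma\cdot(k+1)$. Follow the approximation at $x$ from then on, subtracting $\omega^\gamma\cdot k$ from the counter. ∎

## 3 Learnability

**Description 3.** The setting is that of [3].

1. A *positive equivalence relation* $\eta$ is an r.e. equivalence relation on $\mathbb N$, always assumed to have infinitely many classes. The equivalence relation generated by the first $s$ enumerated pairs is $\eta_s$. The class of $x$ is $[x]$, and the closure of a set $F$ is $[F]=\bigcup_{x\in F}[x]$.
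2. An *$\eta$-family* is a uniformly r.e. sequence $B_0,B_1,\ldots$ of pairwise distinct sets with $[B_i]=B_i$. If $I$ is infinite and r.e., then $\{B_i:i\in I\}$ is again an $\eta$-family, numbered by a one-one enumeration of $I$.
3. A *text* for $B$ is an infinite sequence of numbers and pause symbols in which exactly the members of $B$ occur. For a finite sequence $\sigma$, we write $\sigma\subseteq B$ if all numbers in $\sigma$ belong to $B$.
4. A *learner* $M$ is a recursive function which maps each finite sequence to a conjecture $e$, standing for $[W_e]$, or to the symbol "?". We may assume that it never returns to "?" after a conjecture.
5. $M$ *explanatorily learns* a family if, on every text for a member, it converges to one correct conjecture. It is *confident* if it converges on all texts.

**Definition 4 (Freivalds and Smith [7]).** A family is *$\mathrm{Ex}_\beta$-learnable* if it has an explanatory learner $M$ and a recursive *counter* $c$, mapping finite sequences to ordinals $\leq\beta$, with the following property. Whenever $\sigma'$ extends $\sigma$, one has $c(\sigma')\leq c(\sigma)$, and the inequality is strict if $M(\sigma)\neq{?}$ and $M(\sigma')\neq M(\sigma)$.

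It suffices that the counter behaves in this way on texts for members of the family, since a learner which notices a violation can freeze its output and its counter. The criterion $\mathrm{Ex}_0$ is finite learning, and every $\mathrm{Ex}_\beta$-learnable family is confidently learnable.

**Definition 5.** The *threshold* $\tau(\eta)$ is the least $\beta$ such that some $\eta$-family is $\mathrm{Ex}_\beta$-learnable. If there is no such $\beta$, then $\tau(\eta)=\infty$, which counts as larger than every ordinal.

## 4 Results for all Positive Equivalence Relations: Gaps, Keys and Rankings

This section first shows that most ordinals cannot be thresholds. It then provides one tool for upper bounds and one for lower bounds. The first argument is a counterpart for learners of Proposition 2(2).

**Theorem 6.** *For every positive equivalence relation $\eta$, the threshold $\tau(\eta)$ is $0$, or $\infty$, or $\omega^\gamma$ for some $\gamma\geq1$.*

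**Proof.** Suppose that $0<\tau(\eta)<\infty$, as witnessed by a family $B_0,B_1,\ldots$, a learner $M$ and a counter $c$. For $\mu<\tau(\eta)$, consider the r.e. set
$$I_\mu=\{i:\exists\sigma\subseteq B_i\ [c(\sigma)\leq\mu]\}.$$
The sets $B_i$ with $i\in I_\mu$ can be learnt with bound $\mu$ as follows. On a text $T$, output "?" until a sequence $\sigma$ with $c(\sigma)\leq\mu$ is found whose numbers have all appeared in $T$. Then simulate $M$ and $c$ on $\sigma T$, which is a text for the same set. By the minimality of $\tau(\eta)$, the set $I_\mu$ is finite. Hence the $B_i$ with $i\notin I_\mu$ form an $\eta$-family on which the counter stays above $\mu$.

If $\tau(\eta)=1$, take $\mu=0$. Then $M$ makes no mind change on this family, a contradiction. If $\tau(\eta)=\mu+\nu$ with $\mu,\nu<\tau(\eta)$, write $c(\sigma)=\mu+c'(\sigma)$ on this family. Then $c'$ is a counter with bound $\nu$, again a contradiction. So $\tau(\eta)$ is a power of $\omega$ other than $1$. ∎

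The upper bounds will come from families in which each member has a *key*, that is, a number belonging to no other member. After its first datum, a learner only has to approximate the keys of the members which contain that datum.

**Proposition 7.** *Let $P_0,P_1,\ldots$ be disjoint sets such that one can decide whether a given number lies in some $P_n$ and, if so, compute $n$. Let $B_n=[P_n]$, and let $p_n$ be numbers with $[p_n]\subseteq P_n$. Suppose that the sets*
$$S(x)=\{p_n:x\in B_n\}$$
*are finite and that the function $S$ is $\beta$-c.a. Then $B_0,B_1,\ldots$ is an $\mathrm{Ex}_\beta$-learnable $\eta$-family.*

**Proof.** As the $P_n$ are disjoint, $p_n\in B_m$ iff $m=n$. So the $B_n$ are distinct and form an $\eta$-family.

Let $S_s$ and $o_s$ witness that $S$ is $\beta$-c.a. The learner starts with output "?" and counter $\beta$, and waits for the first number $x$ in the text. From then on, on an input of length $s$, it looks for the earliest datum which lies both in $S_s(x)$ and in some $P_n$. If there is one, it outputs a fixed index of this $B_n$ and sets its counter to $o_s(x)$. Otherwise it keeps its output and its counter.

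Suppose that the search succeeds at times $s<t$ with different results. Then $S_s(x)\neq S_t(x)$, and so $o_t(x)<o_s(x)$. Thus the counter is legal. On a text for $B_n$, one has $S(x)\cap B_n=\{p_n\}$, so the learner converges to an index of $B_n$. ∎

For the lower bounds, we keep only a combinatorial trace of the learner.

**Definition 8.** A *ranking for $\eta$ below $\beta$* is an r.e. set $R$ of triples $(i,F,\rho)$, with $i\in\mathbb N$, $F$ finite and $\rho<\beta$, which satisfies the following conditions.

- (R1) Every $i$ is the first component of some triple in $R$.
- (R2) If $(i,F,\rho),(j,G,\rho')\in R$ with $i\neq j$ and $[F]=[G]$, then $R$ contains a triple $(\ell,H,\rho'')$ with $\ell\in\{i,j\}$ and $\rho''<\min\{\rho,\rho'\}$.

**Proposition 9.** *If $\gamma\geq1$ and $\tau(\eta)<\omega^\gamma$, then $\eta$ has a ranking below $\omega^\delta$ for some $\delta<\gamma$.*

**Proof.** Let $B_0,B_1,\ldots$, $M$ and $c$ witness the threshold. Put $\beta=\max\{1,\tau(\eta)\}$. By Theorem 6, $\beta=\omega^\delta$ for some $\delta<\gamma$. Call $\sigma$ *ranked* if $M(\sigma)\neq{?}$ and $c(\sigma)<\beta$, and let $I$ be the r.e. set of all $i$ such that some ranked $\sigma$ satisfies $\sigma\subseteq B_i$.

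If $\tau(\eta)=0$, then $I=\mathbb N$. If $\tau(\eta)>0$, then $I$ is infinite, because $M$ learns the $B_i$ with $i\notin I$ without mind changes. Passing to a subfamily, we may assume that $I=\mathbb N$.

Let $R$ consist of all triples $(i,F,c(\sigma))$ such that $\sigma\subseteq B_i$ is ranked and $F$ is the set of numbers in $\sigma$. Then (R1) holds. For (R2), assume that $\rho\leq\rho'$, and let $\sigma$ give rise to $(i,F,\rho)$. Since $F\subseteq[G]\subseteq B_j$, the sequence $\sigma$ extends to a text for $B_i$ and to a text for $B_j$. These two sets differ, so $M(\sigma)$ is wrong for one of them, say $B_\ell$. Hence $M$ changes its mind on some extension $\sigma'\subseteq B_\ell$. This $\sigma'$ is ranked and satisfies $c(\sigma')<\rho$. ∎

## 5 Thresholds of Special Positive Equivalence Relations

The aim of this section is to realise every power of $\omega$ permitted by Theorem 6. The relations used have the same form as the relation $\zeta$ of [3].

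**Description 10.** Let $Z$ be a coinfinite r.e. set with $0\notin Z$. For $x\leq y$, let $x$ and $y$ be *$\zeta_Z$-equivalent* iff $\{x+1,\ldots,y\}\subseteq Z$. This is a positive equivalence relation. Its classes are the finite intervals which start at one non-element of $Z$ and end just before the next. The relation $\zeta$ of [3] is $\zeta_Z$ for a dense simple set $Z$.

The idea of the construction is as follows. Suppose that all numbers from some $z$ up to the largest number used so far are merged into one class. Then, among any $2^{z+1}+1$ finite sets of used numbers, two have the same closure, and a ranking must answer by lowering an ordinal. We merge whenever the approximation to a given function $g$ changes. If the ranking always answered, its ordinals would count the changes of $g$. Meanwhile, keys destroyed by a merge are replaced at once, which keeps one family learnable.

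**Theorem 11.** *Let $\alpha=\omega^\gamma$ with $\gamma\geq1$, and let $D$ be an r.e. set which is not totally ${<}\,\alpha$-c.a. Then there is a coinfinite r.e. set $Z\leq_T D$ with $0\notin Z$ and $\tau(\zeta_Z)=\alpha$.*

**Proof.** Fix $g\leq_T D$ which is not $\beta$-c.a. for any $\beta<\alpha$. By the Modulus Lemma, there are a recursive approximation $g_s$ and a function $m\leq_T D$ such that $g_s{\upharpoonright}y=g{\upharpoonright}y$ for all $s\geq m(y)$.

Effectively list all pairs $(\beta_e,R_e)$ in which $\beta_e=\omega^\delta$ for some $\delta<\gamma$ and $R_e$ is an r.e. set of triples $(i,F,\rho)$ with $\rho<\beta_e$. *Requirement $e$* demands that $R_e$ is not a ranking for $\zeta_Z$.

The numbers $0,1,2,\ldots$ are *used* in increasing order. Each is used exactly once, either as a *follower* of some requirement or as a *key* of some index $n$. A follower $z$ is *alive* until it is cancelled. It has a *length* $k(z)$ and is either *waiting* or *armed*.

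A *selection* for a follower $z$ of requirement $e$ is a list of triples $(i,F_i,\rho_i)\in R_e$, one for each $i\leq2^{z+1}$. Its *weight* is the natural sum of the $\rho_i$, which is below $\beta_e$. The selection is *available* at stage $s$ if

- its triples are enumerated into $R_e$ within $s$ steps,
- all members of the sets $F_i$ have been used, and
- its weight is smaller than that of every selection with which $z$ was armed before.

**Construction** of $Z$. At stage $s=1,2,\ldots$, take the least $e$ to which one of the cases below applies. Such an $e$ exists, as case (c) applies to every requirement without live followers. Requirement $e$ *acts* according to the first case which applies, with $z$ as small as possible.

- (a) Some live armed follower $z$ of $e$ has $g_s{\upharpoonright}k(z)\neq g_{s-1}{\upharpoonright}k(z)$. Then $z$ *fires*: enumerate all used numbers above $z$ into $Z$, cancel all followers above $z$, declare $z$ waiting and set $k(z)=s$.
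- (b) Some live waiting follower $z$ of $e$ has an available selection. Then arm $z$ with the first such selection.
- (c) No live follower of $e$ is waiting. Then appoint the next unused number $z$ as a waiting follower of $e$, with $k(z)=s$.

Next, cancel all followers of all requirements $e'>e$. Finally, for each $n\leq s$ which has no key outside the current set $Z$, make the next unused number a key of $n$. This completes stage $s$.

Let $Z_s$ be the part of $Z$ enumerated by the end of stage $s$. Three facts are immediate. First, $0\notin Z$, and every $y\geq1$ is used by the end of stage $y$. Second, no follower alive at the end of stage $s$ lies in $Z_s$. Third, if $e<e'$, then the live followers of $e$ are smaller than those of $e'$. Thus a follower of $e$ is cancelled only when a requirement below $e$ acts or a smaller follower of $e$ fires.

**Claim 12.** *$Z\leq_T D$.*

*Proof:* Suppose that $y$ enters $Z$ at stage $s$ because $z<y$ fires. Let $k$ be the length of $z$ just before this. At stage $k$, the follower $z$ was appointed or fired. In either case $y$ was unused at the start of stage $k$: in the first case because $y>z$, and in the second because $y$ did not enter $Z$ then. Hence $k\leq y$. It follows that $g_s{\upharpoonright}y\neq g_{s-1}{\upharpoonright}y$, and so $s\leq m(y)$. Therefore $y\in Z$ iff $y\in Z_{m(y)}$.

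**Claim 13.** *$Z$ is coinfinite and $\tau(\zeta_Z)\leq\alpha$.*

*Proof:* For a follower $z$ of $e$, let $w_s(z)=\beta_e$ if $z$ has not fired by the end of stage $s$. Otherwise let $w_s(z)$ be the weight of the selection with which $z$ was armed when it last fired. This ordinal is below $\alpha$ and decreases whenever $z$ fires. So each follower fires only finitely often.

For $s\geq\max\{n,1\}$, let $p_{n,s}$ be the most recent key of $n$ at the end of stage $s$. Let $V_{n,s}$ be the set of followers below $p_{n,s}$ which are alive at that time. Then
$$V_{n,s+1}\subseteq V_{n,s},\text{ and }p_{n,s+1}\neq p_{n,s}\text{ only if a member of }V_{n,s}\text{ fires at stage }s+1.\tag{$*$}$$
Indeed, if the key stays the same, then any new follower is larger than the key. If the key is replaced, then some $z\in V_{n,s}$ has fired. In that case no follower is appointed at this stage, and all surviving followers are at most $z$.

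By $(*)$, each $n$ has a final key $p_n\notin Z$, so $Z$ is coinfinite. Also $p_n+1\notin Z$: since $p_n$ is not a follower, a firing which enumerates $p_n+1$ would enumerate $p_n$ too. Thus $[p_n]=\{p_n\}$. Let $P_n$ be the set of all keys ever given to $n$. By Proposition 7, it remains to show that $S(x)=\{p_n:x\in[P_n]\}$ is $\alpha$-c.a.

Given $x$, compute the stage $s_0$ at which $x$ is used. For $s\geq s_0$, let $N_s$ be the set of all $n$ such that some key given to $n$ by the end of stage $s$ is $\zeta_{Z_s}$-equivalent to $x$. Put $S_s(x)=\{p_{n,s}:n\in N_s\}$. As the class of $x$ is finite, $S_s(x)$ converges to $S(x)$.

We check by induction on $s$ that $V_{n,s}\subseteq\{0,\ldots,x\}$ for all $n\in N_s$. At the end of stage $s_0$, the class of $x$ is $\{x\}$. So any $n\in N_{s_0}$ has $p_{n,s_0}=x$, and the assertion holds. A new key forms a class of its own at the stage when it is given, so $N_s$ can grow only when the class of $x$ grows. The firing of a follower $z>x$ at stage $s$ does not affect this class, because $z\notin Z_s$. After the firing of a follower $z\leq x$, all live followers are at most $x$. So the assertion holds for $n$ when it enters $N_s$, and by $(*)$ it continues to hold.

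Together with $(*)$, this shows that $S_s(x)$ changes only when a follower $z\leq x$ fires. All these followers are known at stage $s_0$. Put
$$o_s(x)=\bigoplus_{z\leq x,\ z\text{ a follower}}w_s(z).$$
This ordinal is below $\alpha$, never increases, and decreases whenever $S_s(x)$ changes. Hence $S$ is $\alpha$-c.a.

**Claim 14.** *Every requirement acts only finitely often.*

*Proof:* Assume that $e$ is least such that $e$ acts infinitely often. Each follower is armed and fires only finitely often, so $e$ acts infinitely often by case (c). Let $s_0<s_1<\cdots$ be the stages at which it does so after the last action of any smaller requirement. This sequence is recursive. At the start of each stage $s_j$, all live followers of $e$ are armed.

At the start of stage $s_{j+1}$, some live follower of $e$ has length at least $s_j$. For if no follower of $e$ has fired since stage $s_j$, then the one appointed at $s_j$ is still alive. Otherwise the least one which has fired is alive and has length above $s_j$.

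Now fix $x$ and consider those $j\geq1$ with $s_{j-1}>x$. At the start of stage $s_j$, let $z_j$ be the least live follower of $e$ whose length exceeds $x$. Let $o_j(x)$ be the natural sum of the weights of the current selections of all live followers $z\leq z_j$ of $e$. Then $o_j(x)<\beta_e$. There are two cases.

*Case 1: No follower $z\leq z_j$ of $e$ fires between $s_j$ and $s_{j+1}$.* Then the live followers $z\leq z_j$ of $e$ keep their lengths and selections, so $z_{j+1}=z_j$ and $o_{j+1}(x)=o_j(x)$. A change of $g_s(x)$ at a stage $s$ with $s_j<s\leq s_{j+1}$ would have made $z_j$ or a smaller follower fire. Hence $g_{s_{j+1}}(x)=g_{s_j}(x)$.

*Case 2: Some such follower fires.* Let $z$ be the least one. The live followers of $e$ below $z$ are unchanged and have length at most $x$. At the start of stage $s_{j+1}$, the follower $z$ is alive, has length above $s_j>x$, and is armed with a selection of smaller weight than at stage $s_j$. So $z_{j+1}=z\leq z_j$ and $o_{j+1}(x)<o_j(x)$.

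Thus $g_{s_j}(x)$ and $o_j(x)$ witness that $g$ is $\beta_e$-c.a. This contradicts the choice of $g$.

**Claim 15.** *No $R_e$ is a ranking for $\zeta_Z$.*

*Proof:* Consider the stages after the last action of any requirement $e'\leq e$. At these stages none of the cases applies to $e$. So $e$ has a follower $z$ which stays alive and waiting, and for which no selection ever becomes available. Assume that $R_e$ is a ranking.

If $z$ was never armed, then a selection exists by (R1), and it eventually becomes available. This is a contradiction.

Otherwise let $(i,F_i,\rho_i)$, for $i\leq2^{z+1}$, be the last selection of $z$. It has the least weight among the selections with which $z$ was armed. The follower $z$ fired after all members of the $F_i$ had been used, so each of these members is $\zeta_Z$-equivalent to a number at most $z$. Hence the sets $[F_i]$ take at most $2^{z+1}$ values, and $[F_i]=[F_j]$ for some $i\neq j$. By (R2), the triple for $i$ or the triple for $j$ can be replaced by one with a smaller ordinal. The resulting selection has smaller weight and eventually becomes available. This is again a contradiction.

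By Claim 15 and Proposition 9, $\tau(\zeta_Z)\geq\alpha$. Together with Claims 12 and 13, this proves the theorem. ∎

**Corollary 16.** *The ordinals which are thresholds of positive equivalence relations are exactly $0$ and the $\omega^\gamma$ with $\gamma\geq1$. Each of them is the threshold of some $\zeta_Z$.*

**Proof.** Theorem 6 excludes all other ordinals. Equality, which is $\zeta_\emptyset$, has threshold $0$. The set $K$ is not low$_2$, so by Proposition 2(1), Theorem 11 applies to $D=K$ for every $\gamma\geq1$. ∎

## 6 Thresholds and Turing Degrees

This section shows that the hypothesis on $D$ in Theorem 11 is also necessary. If all classes of $\eta$ are finite, then its *class function* maps $x$ to the canonical index of $[x]$. The class function of $\zeta_Z$ is Turing equivalent to $Z$. The first step uses a domination argument in the style of Martin [12] to obtain keys.

**Proposition 17.** *Suppose that all classes of $\eta$ are finite and that its class function is recursive in an r.e. set $D$ which is not high. Then there are disjoint sets $P_0,P_1,\ldots$, each containing an entire class, such that one can decide whether a given number lies in some $P_n$ and, if so, compute $n$.*

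**Proof.** List in increasing order the numbers $\geq x$ which are least in their classes, and let $v(x)$ be the $(x+1)$-st of them. Let $H(x)$ be the least $s$ such that, for all $w\leq v(x)$, the class $[w]$ lies below $s$ and equals the $\eta_s$-class of $w$. The function $H$ is nondecreasing and $D$-recursive. By Martin's theorem, some recursive $f$ satisfies $f(x)\geq H(x)$ for infinitely many $x$. We may take $f$ increasing with $f(x)>x$.

Put $x_0=0$ and $x_{k+1}=f(x_k)$. If $x_k\leq x<x_{k+1}$ and $f(x)\geq H(x)$, then
$$x_{k+2}\geq f(x)\geq H(x)\geq H(x_k).$$
This happens for infinitely many even $k$ or for infinitely many odd $k$. Keeping the terms of that parity gives a recursive sequence $y_0<y_1<\cdots$ such that $y_{k+1}\geq H(y_k)$ for infinitely many $k$.

For each $k$, consider the interval $J_k=\{y_k,\ldots,y_{k+1}-1\}$. List the $\eta_{y_{k+1}}$-classes whose least elements lie in $J_k$ as $C_0,C_1,\ldots$, in the order of these elements. Put the members of $C_n\cap J_k$ into $P_n$. The sets $P_n$ are disjoint and have the required decision procedure. If $y_{k+1}\geq H(y_k)$ and $n\leq y_k$, then $C_n$ is an entire $\eta$-class contained in $J_k$. For every $n$ there is such a $k$. ∎

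The main result now follows.

**Theorem 18.** *Let $\alpha=\omega^\gamma$ with $\gamma\geq1$, and let $D$ be r.e. The following conditions are equivalent.*

1. *$D$ is not totally ${<}\,\alpha$-c.a.*
2. *There is a coinfinite r.e. set $Z\leq_T D$ with $0\notin Z$ and $\tau(\zeta_Z)=\alpha$.*
3. *There is a positive equivalence relation $\eta$ with finite classes such that $D$ computes its class function and $\tau(\eta)\geq\alpha$.*

**Proof.** The implication (1) ⇒ (2) is Theorem 11, and (2) ⇒ (3) is immediate.

For (3) ⇒ (1), suppose that $D$ is totally ${<}\,\alpha$-c.a. and computes the class function of $\eta$. By Proposition 2(1), $D$ is not high. Take the sets $P_n$ from Proposition 17, and let $p_n$ be the least $p$ with $[p]\subseteq P_n$.

Given $x$, the oracle $D$ computes $[x]$, then the finitely many $n$ for which $P_n$ meets $[x]$, and then their keys $p_n$. So the function $S(x)=\{p_n:x\in[P_n]\}$ is $D$-recursive. It is therefore $\beta$-c.a. for some $\beta<\alpha$, and Proposition 7 gives $\tau(\eta)\leq\beta<\alpha$. ∎

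Say that an r.e. degree $\mathbf d$ *attains* $\alpha$ if $\tau(\zeta_Z)=\alpha$ for some $Z$ of degree at most $\mathbf d$. By Theorem 18, the ordinals attained by $\mathbf d$ form an initial segment of the list in Corollary 16.

Two levels can be read off from the order of the r.e. degrees. A *critical triple* consists of incomparable r.e. degrees $\mathbf a_0,\mathbf a_1,\mathbf b$ such that $\mathbf a_0\vee\mathbf b=\mathbf a_1\vee\mathbf b$ and every r.e. degree below both $\mathbf a_0$ and $\mathbf a_1$ is below $\mathbf b$. The *1-3-1 lattice* is the five-element modular nondistributive lattice. With the usual ordinal notations, an r.e. degree bounds a critical triple iff it is not totally $\omega$-c.a. [5]. It bounds a copy of the 1-3-1 lattice in the r.e. degrees iff it is not totally ${<}\,\omega^\omega$-c.a. [4]. Combining these results with Theorem 18 and Proposition 2(2) gives the following.

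**Corollary 19.** *Let $\mathbf d$ be an r.e. degree, and use the usual notations below $\varepsilon_0$.*

1. *$\mathbf d$ attains $\omega^{\gamma+1}$ iff $\mathbf d$ is not totally $\omega^\gamma$-c.a.*
2. *$\mathbf d$ attains $\omega$ iff $\mathbf d$ is nonrecursive.*
3. *$\mathbf d$ attains $\omega^2$ iff $\mathbf d$ bounds a critical triple.*
4. *$\mathbf d$ attains $\omega^\omega$ iff $\mathbf d$ bounds a copy of the 1-3-1 lattice.*

## 7 Confident Learning and the Choice of Notations

So far the notations were fixed before the relation was given. Ambainis [1] showed that the strength of ordinal mind change bounds depends on the notations used. Accordingly, let $\tau^*(\eta)$ be the least ordinal which has *some* Kleene notation $v$ such that an $\eta$-family is learnable with a counter ranging over the notations $\leq_{\mathcal O}v$. The next theorem shows that $\omega^2$ is then enough whenever any bound is. Its last step is the device by which Ershov [6] placed every limit-recursive set at level $\omega^2$ of his hierarchy.

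**Theorem 20.** *If some $\eta$-family is confidently learnable, then $\tau^*(\eta)=\min\{\tau(\eta),\omega^2\}$. Otherwise $\tau^*(\eta)$ does not exist. In particular, the values of $\tau^*$ are exactly $0$, $\omega$ and $\omega^2$.*

**Proof.** Every learner with an ordinal counter is confident, which gives the second statement. Below a notation for an ordinal less than $\omega^2$ there are only finitely many limit notations. So counters with such a bound can be translated effectively to and from Cantor normal form. In view of Corollary 16, it remains to derive $\tau^*(\eta)\leq\omega^2$ from a confident learner $M$ for an $\eta$-family $B_0,B_1,\ldots$.

Call $\sigma$ *common* if $M(\sigma)\neq{?}$ and $\sigma\subseteq B_i$ for infinitely many $i$. If no sequence is common, find for each $i$ some $\sigma_i\subseteq B_i$ with $M(\sigma_i)\neq{?}$. Otherwise, by confidence, there is a common $\sigma$ which has no common extension with a different conjecture. All but at most one of the $B_i$ with $\sigma\subseteq B_i$ admit an extension $\sigma_i\subseteq B_i$ of $\sigma$ with a different conjecture. Pass to the infinite r.e. subfamily of these sets. In both cases one obtains a recursive sequence $\sigma_i\subseteq B_i$ such that every set $E_i=\{j:\sigma_i\subseteq B_j\}$ is finite.

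With oracle $K$, compute from $i$ a table $t(i)$ consisting of

- the set $E_i$,
- a finite set $Q_i$ such that the sets $B_j\cap Q_i$ with $j\in E_i$ are distinct, and
- these intersections, labelled by their indices $j$.

Let $t_s(i)$ be a recursive approximation to this table. The new learner waits until it finds an $i$ such that all numbers in $\sigma_i$ have appeared in the text, and it keeps this $i$. At time $s$, it conjectures $B_j$ for the first $j$ whose entry in $t_s(i)$ equals the set of data seen within the current version of $Q_i$. If there is no such $j$, it repeats its output. This learner explanatorily learns the family.

While the approximation stays constant with finite set $Q$, the learner issues at most $|Q|+1$ new conjectures. Let $b(i)$ be the sum of these numbers over the finitely many periods of constancy. The set $X=\{(i,r):r<b(i)\}$ is r.e. Order it by increasing $i$ and, for equal $i$, by decreasing $r$. Via a one-one enumeration of $X$, this is a recursive well-ordering of type $\omega$. The learner can use $(i,r)$ as its counter at its $(r+1)$-st new conjecture.

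Finally, replace each point of $X$ by a copy of $\omega$, and add a top element as the initial counter value. The result is a recursive well-ordering of type $\omega^2+1$ in which limit points can be recognised and predecessors computed. By the Recursion Theorem, it maps recursively and order-preservingly onto the notations up to some Kleene notation for $\omega^2$. ∎

The same device identifies the degrees for which a single choice of notations and a single bound serve all the relations below them.

**Corollary 21.** *An r.e. set $D$ is low$_2$ iff there are a choice of $\Lambda$ and an ordinal $\beta<\omega^\Lambda$ such that $\tau(\zeta_Z)\leq\beta$ for all $Z\leq_T D$ as in Description 10.*

**Proof.** Given such a bound, choose an infinite power $\alpha>\beta$ of $\omega$. By Theorem 18, $D$ is totally ${<}\,\alpha$-c.a., and so it is low$_2$.

Conversely, let $D$ be low$_2$. By Martin's theorem, some $h\leq_T K$ dominates all $D$-recursive functions. Let $U(e,b,x)=\varphi_e^D(x)$ if this computation halts within $h(x)+b$ steps, and let $U(e,b,x)=0$ otherwise. Then $U\leq_T K$, and every total $D$-recursive function has the form $x\mapsto U(e,b,x)$.

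As in the proof of Theorem 20, the changes of a recursive approximation to $U$ can be counted down in a recursive well-ordering $X$. Let $\Lambda$ be $X$ followed by a copy of $\omega$, and let $\gamma$ be the first point of that copy. Replacing each counter value $\rho\in X$ by $\omega^\rho$ shows that $D$ is totally $\omega^\gamma$-c.a. By Theorem 18, all the thresholds in question are below $\omega^{\gamma+1}$. ∎

## 8 Conclusion

The present work measured a positive equivalence relation by the number of mind changes needed for its easiest infinite one-one r.e. family. The possible ordinal values are $0$ and the infinite powers of $\omega$, and all of them are realised by relations whose classes are finite intervals. The values attained below an r.e. degree determine its position in the Downey–Greenberg hierarchy and are determined by it. With freely chosen Kleene notations, only $0$, $\omega$ and $\omega^2$ remain.

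Two questions are left for future work. First, the threshold says where the mind change hierarchy over $\eta$ begins. Is the hierarchy always strict from there on, or can it have further gaps, for instance between $\omega^2+\omega$ and $\omega^2\cdot2$? Second, Theorem 18 uses the finiteness of the classes. Which invariant takes the place of the class function for arbitrary relations with a confidently learnable family?
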